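\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amssymb,amsmath}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{propo}{Proposition}
\def\prob{{\mathbb P}}
\def\E{{\mathbb E}}
\def\e{\epsilon}
\def\Del{{\rm Del}}
\def\MAP{{\rm MAP}}

\title{\LARGE\bf Deletion Decoding: Interleaved Repetition Codes\\
Are as Hard as All Binary Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu, M\'easson and Montanari proved that every code of bounded degree can
be decoded efficiently, with nearly optimal bit error probability, over
an erasure channel of low enough noise. They asked for a generalization
to other channel models. We study what happens when the positions of the
erasures are withheld, that is, over the deletion channel.

For every fixed rational deletion probability in $(0,1)$, we prove that
near-optimal decoding of interleaved repetition codes, whose Tanner
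graphs are unions of paths, is possible in polynomial time if and only
if it is possible for all binary linear codes. Both are equivalent to
inverting, on random inputs, every map given by Boolean formulas. If
polynomial-size formulas can compute a one-way function, some repetition
codes have vanishing optimal bit error rate, while efficient decoders
have bit error rate at least $1/4-o(1)$. Under the decisional
Diffie--Hellman assumption, a constant gap holds at every small positive
rational deletion probability for an ensemble of bounded-degree codes
with positive rate and linear distance.
\end{abstract}

\section{Introduction}

Is a sparse parity-check matrix enough to make decoding easy at low
noise? Lu, M\'easson and Montanari \cite{LMM} raised this question while
adapting Weitz's self-avoiding walk tree \cite{Weitz} to linear codes.
Their Proposition~3 answers it for the erasure channel. If variable and
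check degrees are at most ${\tt l}$ and ${\tt r}$, and the erasure
probability is below $1/(({\tt l}-1)({\tt r}-1))$, then each maximum a
posteriori (MAP) bit decision can be reproduced with probability
$1-\delta$, in total time $n\,{\rm Poly}(1/\delta)$. They expected this
to extend to other channel models.

The present paper shows where such an extension must stop. We keep the
erasures, independent and arbitrarily rare, and drop the marks that
locate them. Sparsity then gives no help in the worst case over graphs:
the case ${\tt l}={\tt r}=2$ is already as hard as that of arbitrary
linear codes. The paper \cite{LMM} works with memoryless channels in the
usual, synchronized sense, and we do not contradict its conjecture
within that class.

\subsection{Qualitative Features and Relation to Erasure Decoding}

An \emph{interleaved repetition code}, or repetition code for short, is
a partition of the $n$ positions into classes. A codeword is constant on
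each class. The Tanner graph is a union of paths, so there are no loops
to prune. The proposition just quoted applies at every erasure
probability below $1$, and over any memoryless channel one obtains the
MAP decisions by adding log-likelihood ratios.

Deletions behave differently. Scatter a few short words in a long stretch
of uniformly random bits. Each word leaves a faint statistical trace,
smeared over the range of positions where it may have landed. If these
ranges nearly coincide, the traces add up, and to first order their sum
does not depend on the order of the words. There is a number of
repetitions that suffices to measure the sum and is too small to detect
the order. By choosing which information bits are copied into which
words, we make the sum equal to a prescribed polynomial in those bits.
The encoder only copies bits, yet the receiver obtains the value of a
nonlinear function and almost nothing else.

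\subsection{Contributions and Outline}

We obtain three results. In all of them the codeword and the deletions
are random, and the decoder knows the code.
\begin{enumerate}
\item[$(i)$] At each fixed rational deletion probability in $(0,1)$,
polynomial-time near-MAP decoding of repetition codes is equivalent to
that of all binary linear codes, and to inverting all maps given by
Boolean formulas on random inputs (Proposition~\ref{p:equiv}). This
equivalence is unconditional.
\item[$(ii)$] If polynomial-size formulas can compute a one-way function,
the gap between MAP and efficient decoding of repetition codes can be
$1/4-o(1)$ in average bit error rate (Proposition~\ref{p:ber}).
\item[$(iii)$] If they can compute lossy functions, as follows from the
decisional Diffie--Hellman assumption, a constant gap occurs at
arbitrarily low noise for an ensemble of asymptotically good
bounded-degree codes whose MAP block error probability vanishes
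(Proposition~\ref{p:good}).
\end{enumerate}

Work since \cite{LMM} has supported its expectation for synchronized
channels. Kudekar and Macris \cite{KM} proved decay of correlations at
low noise for arbitrary graphs of bounded degree. Dumer, Kovalev and
Pryadko \cite{DKP} gave thresholds in terms of check degree and distance
alone. Most recently, minimum-weight decoding of any bounded-degree code
was shown to take expected linear time under weak local stochastic noise
\cite{MW}. In particular, the codes in $(iii)$ are easy to decode over a
binary symmetric channel of small constant noise.

The NP-hardness results of \cite{BMT,XH} concern worst-case received
words. Pseudorandom codes \cite{CG} withstand random noise but keep their
checks secret. We know of no earlier hardness result for a public
bounded-degree code under arbitrarily rare random deletions.

Several ideas are borrowed. That deletions conceal a short shift is the
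basis of lower bounds for trace reconstruction \cite{BKKM}, and subword
statistics are estimated from traces in \cite{CDLSS}. Computing through
a shuffle or a noisy channel is studied in \cite{IKOS,GIKOS}, where the
senders may do nonlinear work themselves. Other tools are credited where
they are used.

Section~\ref{s:compute} shows how to make the channel evaluate a
function. Section~\ref{s:rep} proves $(i)$ and $(ii)$, and
Section~\ref{s:good} proves $(iii)$. Section~\ref{s:impl} discusses the
scope of the results.

\section{Computing through the Deletion Channel}\label{s:compute}

Fix a rational $\e\in(0,1)$ and let $q=1-\e$. The channel $\Del(\e)$
deletes each symbol independently with probability $\e$ and outputs the
string $Y$ of survivors. The input $X$ is a uniformly random codeword.
The order of transmission is part of the description of the code. A bit
that forms a class by itself in a repetition code is called \emph{free}.

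Positive constants $c,C$ may depend on $\e$ and change from line to line.
Two random objects are \emph{$\eta$-close} if their laws are at total
variation distance at most $\eta$. For densities $\Lambda,\Lambda'$ with
respect to a common probability measure, put
${\sf h}^2=\E(\sqrt\Lambda-\sqrt{\Lambda'})^2$. Recall that ${\sf h}^2$
is subadditive over independent coordinates, and that total variation is
at most ${\sf h}$.

\begin{fact}\label{f:bin}
Let $B_L$ be binomial with parameters $L,q$, and let
$p_t=\prob\{B_L=t\}$. For integers $s\ge0$,
\[
\max_t p_t\le CL^{-1/2},\qquad
\sum_t(p_t-p_{t-s})^2\le Cs^2L^{-3/2},
\]
and $B_L+s$ is $CsL^{-1/2}$-close to $B_L$.
\end{fact}
\begin{proof}
The characteristic function has modulus at most $e^{-cL\theta^2}$ on
$[-\pi,\pi]$. Fourier inversion gives the first bound, and Parseval's
identity with $|1-e^{is\theta}|\le s|\theta|$ gives the second. A
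unimodal law is at distance $\max_tp_t$ from its unit shift, which gives
the last claim.
\end{proof}

\subsection{Hiding the Order of a List of Words}

In products, and throughout this subsection, a bit $u$ is represented by
the sign $(-1)^u$. Let $L$ be large, $d=\lceil L^{2/5}\rceil$ and
$m\le L^{1/100}$. Let $w=(w_1,\dots,w_m)$ be a list of \emph{words} in
$\{\pm1\}^4$. Its \emph{head} is the string
\[
*^L\;w_1\;*^d\;w_2\;*^d\cdots w_m\;*^d ,
\]
where each $*$ is an independent uniform bit. The head has length at
most $2L$. Follow it by infinitely many uniform bits, apply the channel,
and call $V(w)$ the first $2L$ output symbols.

\begin{lemma}\label{l:order}
If $w'$ is a reordering of the list $w$, then
\[
{\sf h}^2\big(V(w),V(w')\big)\le Cm^4L^{-7/10}.
\]
\end{lemma}
\begin{proof}
Densities and $L^2$ norms refer to the uniform measure on
$y\in\{\pm1\}^{2L}$. Let $P_j$ be the number of survivors before word
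$j$. If the surviving letters of that word are $v_1,\dots,v_\ell$, set
\[
g_j(y)=\prod_{a=1}^{\ell}(1+v_ay_{P_j+a})-1 .
\]
Given the deletions, $V(w)$ has density $\prod_j(1+g_j)$. Its
unconditional density is therefore
\[
\Lambda=\sum_{S\subseteq[m]}\Lambda_S,\qquad
\Lambda_S=\E_{\rm del}\prod_{j\in S}g_j .
\]

Fix $S\neq\emptyset$ and condition on which word letters survive. The
product expands into at most $15^{|S|}$ terms of the form
$\pm\prod_{j\in S}\prod_{a\in A_j}y_{P_j+a}$, with fixed signs and fixed
nonempty sets $A_j$. The sets $P_j+A_j$ are disjoint and come in
increasing order, so the monomial determines $(P_j)_{j\in S}$. Distinct
monomials are orthonormal. The average of one term thus has squared norm
at most the largest point mass of $(P_j)_{j\in S}$. The first coordinate
contains an independent summand $B_L$, and each later increment contains
an independent summand distributed as $B_d$. By Fact~\ref{f:bin} and the
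triangle inequality,
\begin{equation}\label{e:level}
\|\Lambda_S\|\le CL^{-1/4}\,(CL^{-1/10})^{|S|-1}.
\end{equation}
Since $mL^{-1/10}\to0$, the terms with $|S|\ge2$ have total norm at most
$Cm^2L^{-7/20}$.

Next write $P_j=B_L+s_j$, where $B_L$ counts the survivors among the
first $L$ symbols. Here $0\le s_j\le m(d+4)$, and $B_L$, $s_j$ and the
deletions in word $j$ are independent. Let $K_{w_j}$ be defined as
$\Lambda_{\{j\}}$, with $B_L$ in place of $P_j$. It depends on the word
but not on its place in the list. The second bound in Fact~\ref{f:bin}
gives
\[
\|\Lambda_{\{j\}}-K_{w_j}\|\le CmdL^{-3/4}\le CmL^{-7/20}.
\]
Put $K=\sum_jK_{w_j}$. The densities for $w$ and $w'$ are then
\[
\Lambda=1+K+R,\qquad\Lambda'=1+K+R',
\]
with the same $K$ and with $\|R\|,\|R'\|\le Cm^2L^{-7/20}$.

The polynomial $K$ has degree at most $4$, and $\|K\|\le CmL^{-1/4}$ as
in (\ref{e:level}). Bonami's inequality \cite[Ch.~9]{OD} gives
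$\E K^4\le9^4\|K\|^4$. Hence, under the uniform measure,
\[
\prob\{\Lambda<1/2\}\le4^4\,\E K^4+16\|R\|^2\le Cm^4L^{-7/10}.
\]
Finally, $(\sqrt a-\sqrt{a'})^2\le2(a-a')^2$ if $\max(a,a')\ge1/2$, and
the left side is at most $1/2$ otherwise. Thus
${\sf h}^2\le2\|R-R'\|^2+\prob\{\Lambda<1/2\}$.
\end{proof}

Up to powers of $m$, detecting the order takes at least $L^{7/10}$
independent observations. We now show that $L^{3/5}$ observations are
enough to read a useful symmetric statistic.

\subsection{Repetition Codes that Evaluate a Given Map}

A Boolean map is \emph{$4$-local} if each output depends on at most four
inputs. We write $|x|$ for Hamming weight.

\begin{propo}\label{p:local}
Let $f:\{0,1\}^k\to\{0,1\}^s$ be $4$-local and let $\eta\in(0,1)$. In
time ${\rm Poly}(k,s,1/\eta)$ one can construct a repetition code of
length $n\ge k$, whose information bits are $\xi_0,\dots,\xi_k$ and some
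free bits, with the following properties. Fix any value of $\xi$ and let
$x_i=\xi_i\oplus\xi_0$.

$(i)$ A polynomial-time \emph{reader} obtains $(\xi_0,f(x))$ from $Y$,
except with probability $\min(\eta,e^{-n^c})$. This holds even if
arbitrary symbols are appended to $Y$.

$(ii)$ A polynomial-time \emph{simulator}, given only $(\xi_0,|x|,f(x))$,
outputs a string that is $\eta$-close to $Y$.
\end{propo}
\begin{proof}
\emph{The lists.} Consider the $s+1$ functions $P_0=0$ and
$P_j=f_j-f_j(0)$. Repeating indices if necessary, each of them can be
written as
\[
P(x)=\sum_{I\in[k]^4}c_I\,x_{I_1}x_{I_2}x_{I_3}x_{I_4},
\qquad\sum_I|c_I|\le81,
\]
with integer coefficients. Indeed, a multilinear coefficient of degree
$a$ has modulus at most $2^a$. For $A\subseteq[4]$, let $I^A$ be $I$
with the entries in $A$ replaced by $0$. In the list for $P$, include
the word $\xi_J=(\xi_{J_1},\dots,\xi_{J_4})$, for each
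$J\in\{0,\dots,k\}^4$, exactly
\[
\mu(J)=81+\sum_{I,A:\;I^A=J}(-1)^{|A|}c_I
\]
times. Since $J$ determines $A$, we have $\mu(J)\ge0$. The list has
$m=81(k+1)^4$ words.

Write $[0],[1]$ for the standard basis of ${\mathbb R}^2$, and represent
a multiset of words by the sum of the corresponding tensors. Let
$\Delta=[\xi_0\oplus1]-[\xi_0]$, so that $[\xi_i]-[\xi_0]=x_i\Delta$.
The multiset of words in the list equals
\begin{align}
&81\Big(\sum_{i=0}^k[\xi_i]\Big)^{\otimes4}
+\sum_Ic_I\bigotimes_{a=1}^4\big([\xi_{I_a}]-[\xi_0]\big)\nonumber\\
&\quad=81\big((k+1)[\xi_0]+|x|\Delta\big)^{\otimes4}
+P(x)\,\Delta^{\otimes4}.\label{e:multi}
\end{align}
It depends only on $\xi_0$, $|x|$ and $P(x)$. Let $\Phi$ be the sum,
over the list, of the product of the four signs in each word. By
(\ref{e:multi}),
\begin{equation}\label{e:phi}
\Phi=81(k+1-2|x|)^4+16P(x).
\end{equation}

\emph{The code.} Take $L$ polynomially large, with $m,s+1\le L^{1/100}$
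and $L\ge(C/\eta)^{40}$. Set $T=\lceil L^{3/5}\rceil$. A \emph{block} is
the head of a list followed by $L^4$ further uniform bits. The codeword
contains $T$ blocks for each of the $s+1$ lists, and all the uniform bits
in them are distinct free bits. Each block is preceded by a
\emph{marker}, made of $L$ copies of $\xi_0$. This is a repetition code
of length $n\le L^5$.

\emph{The simulator} computes the multisets (\ref{e:multi}), orders each
one lexicographically, lays out markers and blocks as above, and runs
the channel.

The output of a block consists of at most $2L$ survivors from the head,
followed by $B_{L^4}$ uniform symbols. By Fact~\ref{f:bin}, changing its
total length to $2L+B_{L^4}$ costs $C/L$ in total variation. After this
change it is $V(w)$ followed by an independent string whose law does not
depend on $w$. Given $\xi$, the blocks are independent.
Lemma~\ref{l:order} therefore bounds the error of the simulator by
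\[
\frac{C(s+1)T}{L}+\big(C(s+1)Tm^4L^{-7/10}\big)^{1/2}\le CL^{-1/40}.
\]

\emph{The reader.} Except with probability $e^{-cL^{1/10}}$, the
deletions among free and marker bits satisfy the following. Every marker
keeps at least $qL/2$ symbols. In every block, $|B_L-qL|\le L^{11/20}$,
each gap $*^d$ keeps a symbol, and the last $L^4$ bits keep at least
$2L$. Condition on such deletions. This does not affect the deletions of
word letters.

Except with probability $e^{-c\sqrt L}$, no block output contains a
constant run of length $\lfloor\sqrt L\rfloor$, since all but $4m$ of its
symbols are uniform. The first $(s+1)T$ maximal runs of length at least
$qL/2$ then identify the markers and the bit $\xi_0$. Each such run ends
$g<\sqrt L$ symbols into the following block, whose output we denote by
$y_1y_2\cdots$. Counting from the end of the run, the reader computes
\begin{equation}\label{e:stat}
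\sum_{t:\ |t-g-qL|\le3L^{11/20}}y_ty_{t+1}y_{t+2}y_{t+3}.
\end{equation}

To analyze this sum, cap $g$ at $\lfloor\sqrt L\rfloor$. Then $g$ depends
only on the first $\lfloor\sqrt L\rfloor$ symbols of the block output,
which are free and do not occur in (\ref{e:stat}). Condition on these
symbols. The range of summation covers all surviving word letters. A term
contains no free symbol precisely when it is a word that survived whole.

Add (\ref{e:stat}) over the $T$ blocks of one list. The whole words
contribute a sum of $mT$ independent variables in $[-1,1]$, with mean
$q^4T\Phi$. Split the other terms according to $t$ modulo $4$. Given all
deletions, each of the four parts is a sum of at most $2L^{11/20}T$
independent uniform signs. By Hoeffding's inequality, all five sums are
within $q^4T/12$ of their means, except with probability
$Ce^{-cL^{1/20}}$. Dividing by $q^4T$ and rounding then gives $\Phi$.
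Subtracting the value for $P_0$ in (\ref{e:phi}) gives each $f_j(x)$. A
union bound over the lists finishes the proof.
\end{proof}

A \emph{formula map} is a Boolean map each of whose outputs is specified
by a Boolean formula. Its size is the total size of the formulas plus the
number of inputs. Randomized encodings reduce such maps to local ones.

\begin{fact}[Applebaum, Ishai, Kushilevitz \cite{AIK}]\label{f:aik}
From a formula map $f$ one can construct in polynomial time a $4$-local
map $\hat f(x,r)$ with these properties. The value $f(x)$ is computable
from $\hat f(x,r)$ in polynomial time. For uniform $r$, the law of
$\hat f(x,r)$ can be sampled in polynomial time from $f(x)$ alone. For
each $x$, the map $r\mapsto\hat f(x,r)$ is injective.
\end{fact}

\begin{lemma}\label{l:formula}
Given a formula map $f$ on $k$ inputs and $\eta\in(0,1)$, one can
construct, in time polynomial in the size of $f$ and $1/\eta$, a
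repetition code with distinguished information bits $\xi_0,\dots,\xi_k$
such that the following holds for each value of these bits. A reader
obtains $(\xi_0,f(x))$ except with probability $\eta$, even if symbols
are appended to $Y$. A simulator, given only $(\xi_0,f(x))$, outputs a
string $\eta$-close to $Y$. Both run in polynomial time.
\end{lemma}
\begin{proof}
Let $\hat f$ have $\hat k$ inputs. Add $k'=\lceil C\hat k^2/\eta^2\rceil$
inputs that it ignores, and apply Proposition~\ref{p:local} with error
$\eta/2$. By Fact~\ref{f:bin} for fair coins, given $(x,r)$, the weight
of the entire input is $\eta/2$-close to a binomial variable with
parameters $k',1/2$. The simulator draws this variable, draws
$\hat f(x,r)$ independently, and calls the previous simulator. If their
values are inconsistent it may output anything.
\end{proof}

\section{Decoding Repetition Codes}\label{s:rep}

\subsection{Equivalence with Inversion}

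A \emph{near-MAP decoder} for a class of codes is a randomized algorithm
that takes a parity-check matrix from the class, a received word and
$\delta>0$. It runs in time polynomial in the input size and $1/\delta$,
and its estimates satisfy
\begin{equation}\label{e:near}
\prob\{\hat x_i\ne X_i\}\le\prob\{\hat x_i^{\MAP}\ne X_i\}+\delta
\quad\text{for all }i.
\end{equation}
The guarantee $\prob\{\hat x_i\neq\hat x_i^{\MAP}\}\le\delta$ of
\cite{LMM} implies (\ref{e:near}), so our lower bounds apply to it too.

A \emph{formula inverter} is a randomized algorithm that takes a formula
map $f$, a number $\delta>0$ and the value $f(x)$ for a uniform $x$. In
time polynomial in the size of $f$ and $1/\delta$, it finds a preimage
with probability at least $1-\delta$. Its existence would rule out
auxiliary-input one-way functions \cite{OW} computed by formulas. It
would also factor the product of two random $k$-bit primes, since
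multiplication has polynomial-size formulas and such pairs have density
of order $k^{-2}$.

\begin{propo}\label{p:equiv}
For every rational $\e\in(0,1)$ the following are equivalent.

$(a)$ Repetition codes have a near-MAP decoder over $\Del(\e)$.

$(b)$ Binary linear codes have a near-MAP decoder over $\Del(\e)$.

$(c)$ A formula inverter exists.
\end{propo}
\begin{proof}
Clearly $(b)$ implies $(a)$.

Assume $(a)$ and let $f$ have $k$ inputs. We isolate a preimage by
hashing, as in \cite{VV}. For a binary $t\times k$ matrix $A$, the map
$f_A(x)=(f(x),Ax)$ has polynomial-size formulas. Build its code by
Lemma~\ref{l:formula}, and run the decoder with precision $\eta$. Let
$U_A$ be the set of those $x$ that are the only preimage of $f_A(x)$.

Consider the following inefficient estimate of the code bit $\xi_i$. Run
the reader. If the value it returns has a unique preimage, deduce $\xi_i$
from it, and otherwise use the decoder's estimate $\hat\xi_i$. This rule
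errs with probability at most
$\eta+\prob\{\hat\xi_i\ne\xi_i,\,x\notin U_A\}$, and it cannot beat MAP.
By (\ref{e:near}),
\[
\prob\{\hat\xi_i\ne\xi_i,\ x\in U_A\}\le2\eta .
\]
Define $D_A(v)$ as follows: draw $\xi_0$, run the simulator on
$(\xi_0,v)$, decode, and return
$(\hat\xi_i\oplus\xi_0)_{1\le i\le k}$. Then
\begin{equation}\label{e:unique}
\prob\{x\in U_A,\ D_A(f_A(x))\ne x\}\le(2k+1)\eta .
\end{equation}

On input $y$, for each $t=1,\dots,k+1$, the inverter draws $A$ and
$z\in\{0,1\}^t$ uniformly and tests whether $D_A(y,z)$ is a preimage of
$y$. Let $e_t(y)$ be the probability in (\ref{e:unique}), for uniform $A$
with $t$ rows, conditional on $f(x)=y$. By Markov's inequality,
$\max_te_t(y)\le1/4$ except with probability $4(k+1)(2k+1)\eta$.

Fix such a $y$, with $N$ preimages, and take $t$ with $2N\le2^t<4N$. Each
preimage belongs to $U_A$ with probability at least $1/2$. The success
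probability is therefore at least
\[
2^{-t}\!\!\sum_{x\in f^{-1}(y)}\!\!\prob\{D_A(y,Ax)=x\}
\ge\frac{N}{2^t}\Big(\frac12-e_t(y)\Big)\ge\frac1{16}.
\]
Taking $\eta=c\delta/k^2$ and repeating $O(\log(2/\delta))$ times proves
$(c)$.

Now assume $(c)$. We use the following result of Impagliazzo and Luby
\cite{IL}. Given a circuit $g$ and $\eta>0$, let $g'(u,h,t)$ consist of
$g(u)$, the affine hash function $h$, the integer $t$, and the first $t$
bits of $h(u)$. An inverter for $g'$ with sufficiently small
inverse-polynomial error yields a polynomial-time algorithm which, on
input $g(U)$ for uniform $U$, returns $U'$ with $(g(U),U')$ $\eta$-close
to $(g(U),U)$. If $g$ is a formula map, then $g'$ is one of polynomial
size.

Let $g$ map the information bits and the channel's coins to $Y$, padded
and accompanied by its length. With $O(\log(n/\eta))$ fair coins per
position, the resulting pair $(X,Y)$ is $\eta$-close to the true one.
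Computing $g$ involves a constant number of layers of parities,
comparisons and counting, so $g$ has polynomial-size formulas. We can
thus sample from a law whose expected distance from the posterior is
$O(\eta)$. With $\lceil\eta^{-2}\rceil$ samples we estimate every
marginal to within $O(\eta)$ in expectation. Rounding the estimates
exceeds the MAP error probability by $O(\eta)$, which proves $(b)$.
\end{proof}

\subsection{A Gap in the Average Bit Error Rate}

So far the difficult bits may be a small part of the codeword. We now
consider the \emph{bit error rate} $n^{-1}\sum_i\prob\{\hat x_i\ne X_i\}$,
the quantity plotted in \cite{LMM}. The next fact allows a hidden bit to
occupy arbitrarily many positions.

\begin{fact}\label{f:cell}
For all $L,R\ge1$, the channel outputs of $0^L(01)^R0^L$ and
$0^L(10)^R0^L$ are $CL^{-1/2}$-close.
\end{fact}
\begin{proof}
The inputs are $0^{L+1}v0^L$ and $0^Lv0^{L+1}$, where $v=(10)^{R-1}1$.
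Apply Fact~\ref{f:bin} to the two outer runs.
\end{proof}

\begin{propo}\label{p:ber}
Assume that some one-way function is computed by polynomial-time
constructible formulas. For every rational $\e\in(0,1)$ there is a
polynomial-time constructible sequence of repetition codes for which,
over $\Del(\e)$, the MAP bit error rate tends to $0$, while every
polynomial-time decoder has bit error rate at least $1/4-o(1)$.
\end{propo}
\begin{proof}
Haitner, Reingold and Vadhan \cite{HRV} show that the assumption gives a
pseudorandom generator with polynomial-size formulas. Using independent
copies in parallel, we obtain one, $G$, whose output is at least $k$ bits
longer than its seed, where $k$ is the security parameter. For bits
$a,a'$, a seed $\sigma$ and a string $u$ of the output length, define
\[
f(a,a',\sigma,u)=(a\oplus a',\,v),\qquad
v=\begin{cases}G(\sigma)&a=0,\\ u&a=1.\end{cases}
\]
Apply Lemma~\ref{l:formula} with $\eta=1/k$, obtaining a code of length
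$N$ in which $a=\xi_1\oplus\xi_0$ and $a'=\xi_2\oplus\xi_0$. Append the
string
\[
\xi_0^N\,(\xi_1\xi_2)^{N^2}\,\xi_0^N .
\]
This is again a repetition code, and the alternating part makes up a
fraction $1-o(1)$ of it.

An unbounded receiver runs the reader and declares $a=0$ if $v$ lies in
the image of $G$. It finds $\xi_1,\xi_2$ except with probability
$1/k+2^{-k}$. Hence the MAP bit error rate tends to $0$.

Now condition on $a\ne a'$, an event of probability $1/2$ that is
independent of $a$. Apply Lemma~\ref{l:formula} and Fact~\ref{f:cell},
the latter with $0$ and $1$ exchanged if $\xi_0=1$. For either value of
$a$, they show that $Y$ is $o(1)$-close to a string generated in
polynomial time from $(\xi_0,v)$. An estimate of the bit at a uniformly
chosen position of the alternating part gives an estimate of $a$. Since
$G$ is pseudorandom, an efficient estimate of $a$ errs with probability
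at least $1/2-o(1)$.
\end{proof}

\section{Decoding Asymptotically Good Codes}\label{s:good}

The codes above have free bits, and so have minimum distance $1$. We now
show that the gap persists for good codes. The free bits must then be
recoverable too. We transmit a hash of them, only slightly longer than
their conditional entropy, and use a stronger assumption to tolerate the
excess.

\emph{Assumption L.} There are two polynomial-time samplers of formula
maps on $k$ inputs whose outputs are computationally indistinguishable.
The first produces injective maps, and the second produces \emph{lossy}
maps, with at most $2^{k/2}$ values.

Peikert and Waters \cite{PW} construct such functions under the
decisional Diffie--Hellman assumption, which we take in prime-order
subgroups of ${\mathbb Z}_P^*$. Their functions are iterated modular
products, which have polynomial-size formulas \cite{BCH}.

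\subsection{A Component of Positive Rate}

The following zero-insertion argument is due to Cheng, Guruswami,
Haeupler and Li \cite{CGHL}. We include it to keep track of degrees.

\begin{lemma}\label{l:rate}
There are absolute constants $\rho,S>0$ with the following property. For
$m$ a multiple of $6$, one can sample in polynomial time a linear code of
length at most $Sm$ and dimension at least $m/2$, with variable degrees
at most $3$ and check degrees at most $6$. With probability $1-o(1)$, its
distance is at least $\rho m$, and no two codewords become equal after
$e=\lfloor\rho m/12\rfloor$ deletions from each.
\end{lemma}
\begin{proof}
A random $(3,6)$-regular code of length $m$ has distance at least
$\rho m$ with probability $1-o(1)$ \cite{Gal}. Move its $j$th bit to
position $t_j=s_1+\dots+s_j$, with $s_j$ independent and uniform in
$\{1,\dots,S\}$. Force the positions in between to $0$ by checks of
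degree one.

Suppose two codewords become equal after $e$ deletions each. This matches
their ones in increasing pairs $(i_a,i'_a)$ of original indices, leaving
at most $2e$ ones unmatched. At least $(\rho m-2e)/2$ pairs have
$i_a\ne i_a'$. All but $2e$ pairs have no deletion since the preceding
pair, so that
\[
t_{i_a}-t_{i_{a-1}}=t_{i'_a}-t_{i'_{a-1}}\qquad(i_0=i_0'=t_0=0).
\]
Thus at least $\rho m/4$ pairs have both properties. The last variable in
the equation of such a pair is $s_{\max(i_a,i_a')}$, and these variables
are distinct. A given system of equations therefore holds with
probability at most $S^{-\rho m/4}$. There are at most $8^m$ choices of
matching and selected pairs, so $S\ge2^{16/\rho}$ suffices.
\end{proof}

\subsection{The Ensemble}

\begin{propo}\label{p:good}
Under Assumption L there are absolute constants $\alpha,\e_0>0$ such
that, for every rational $\e\in(0,\e_0)$, a polynomial-time samplable
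ensemble of linear codes has the following properties.

$(i)$ Variable degrees are at most $4$ and check degrees at most $6$.
With probability $1-o(1)$, rate and relative distance are at least
$\alpha$.

$(ii)$ The average block error probability of block MAP decoding over
$\Del(\e)$ tends to $0$.

$(iii)$ Every polynomial-time decoder that is given the Tanner graph has
average bit error rate at least $\alpha-o(1)$.
\end{propo}
\begin{proof}
\emph{Construction.} Sample an injective map $f$ on $k$ inputs. Apply
Proposition~\ref{p:local} to its encoding $\hat f$, with $\eta=1/k$. This
gives a repetition code of length $n_0={\rm Poly}(k)$, with repeated bits
$\xi$, free bits $F$ and channel output $Y_0$. Let $h=H(F|\xi,Y_0)$, in
bits.

Both $\prob(Y_0|\xi,F)$ and $\prob(Y_0|\xi)$ can be computed by dynamic
programming over alignments, because the input symbols are independent
under either conditioning. Hence so can $\prob(F|\xi,Y_0)$. For any
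variable $W$ on at most $n_0$ bits, and any conditioning,
$-\log_2\prob(W|\,\cdot\,)$ exceeds $n_0+t$ with probability at most
$2^{-t}$, so its variance is $O(n_0^2)$. By sampling, we therefore obtain
in polynomial time a number $\hat h\in[0,n_0]$ with $|\hat h-h|\le1$,
with probability $1-o(1)$.

Set $M=n_0^3$ and $N=Mn_0$. Let $Z$ be the vector of information bits of
$M$ independent copies of this code. Draw a uniform binary matrix $A$
with $\lceil M(\hat h+\sqrt k)\rceil\le2N$ rows, and $10N$ uniform
vectors $a_j$. Compute $AZ$ and all the forms $a_j\cdot Z$ by a circuit
of copy and XOR gates, with fan-in and fan-out at most $2$. It has
$O(N^2)$ wires.

Let $b$ be one more information bit. The codeword has four parts, in this
order.
\begin{enumerate}
\item The $M$ copies of the repetition code.
\item The constant $0$, the bit $b$, and the bits of $AZ$, each repeated
$N^2$ times; then one further copy of $b$ for each wire.
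\item For each wire, carrying a value $u$, the \emph{cell}
\[
0^{N^5}\,(u,\,u\oplus b)^R\,0^{N^5}.
\]
Here $R=N^7$ for the $10N$ output wires $a_j\cdot Z$, and $R=1$ for all
other wires.
\item An independent codeword from Lemma~\ref{l:rate}, with $m=6N^8$.
\end{enumerate}
The middle portions of the $10N$ long cells form the \emph{bulk}. It has
$20N^8$ positions, and the whole code has at most $(6S+21)N^8$ for large
$k$.

\emph{Proof of $(i)$.} Each wire is represented by the first $u$ in its
cell. It lies in the check that defines it, in at most two checks that
use it, and in one check with $u\oplus b$ and its own copy of $b$.
Repetitions are enforced along paths, and zeros by checks of degree one.
This gives the degree bounds. Part~4 gives the rate.

If $b=1$, half of the bulk consists of ones. Suppose $b=0$. By
Hoeffding's inequality, except with probability $2^Ne^{-10N/8}$, every
$Z\ne0$ has $a_j\cdot Z=1$ for at least a quarter of the indices $j$. If
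$b=0$ and $Z=0$, a nonzero codeword has weight at least $\rho m$ in
part~4. This gives the distance.

\emph{Proof of $(ii)$.} We describe a decoder, each step of which
succeeds with probability $1-o(1)$. Take $\e_0=\rho/(25S)$. Then part~4,
of length $n_4$, loses at most $e$ symbols, and the last $n_4-e$ received
symbols determine it.

Parts 1 and 2 have total length $O(N^3)$. By Hoeffding's inequality, the
number of survivors in each of their prefixes is within $qN^2/3$ of its
mean. So $b$ and $AZ$ can be read at the expected positions of the
centers of their runs.

The first $N$ received symbols are the output of part~1, padded with
zeros. This padded string does not depend on $A$. Try all of the at most
$(N+1)^M$ ways to cut $M$ consecutive initial segments from it. For each
way, run the reader on every segment and invert $\hat f$, which is
injective by Fact~\ref{f:aik}. This gives candidates for the $M$ vectors
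$\xi$. List all values of the free bits whose conditional probability,
given these candidates and segments, is at least $2^{-M(\hat h+2)}$.

For the correct cuts, all the readers succeed, since
$Me^{-n_0^c}\to0$. The true free bits are then listed, by Chebyshev's
inequality and $Mn_0^2=o(M^2)$. The probability that a wrong entry of the
combined list has the hash $AZ$ is at most
\[
(N+1)^M\,2^{M(\hat h+2)}\,2^{-M(\hat h+\sqrt k)}=o(1),
\]
because $\log N=O(\log k)$. We thus recover $Z$, and with it the whole
codeword.

\emph{Proof of $(iii)$.} Building the code from $f$, transmitting,
decoding, and testing a random bulk position is a polynomial-time
experiment. Its error probability changes by $o(1)$ if we replace $f$ by
a lossy map. We make this replacement and bound the error of an arbitrary
decoder.

Let $x$ be the input of $f$ in one copy, and let $Y_0'$ be the simulated
output. It depends on $x$ only through $\hat f(x,r)$, the bit $\xi_0$ and
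a Hamming weight. The first carries at most $k/2$ bits of information
about $x$, so $H(x|Y'_0)\ge k/2-O(\log k)$. The pairs $(x,Y_0)$ and
$(x,Y'_0)$ can be coupled to agree except with probability $1/k$.
Conditioning on whether they agree gives $H(x|Y'_0)\le H(x|Y_0)+2$. For
large $k$ we conclude that
\[
H(\xi,F|Y_0)\ge H(x|Y_0)+h\ge k/3+h .
\]

Let $\underline Y$ be the tuple of outputs of the $M$ copies. By
Chebyshev's inequality, $\prob(Z|\underline Y)\le2^{-M(h+k/3-1)}$ with
probability $1-o(1)$. For fixed $\underline Y$, a rule for guessing $Z$
from $W=(\underline Y,AZ)$ has at most $2^{M(\hat h+\sqrt k)+1}$ possible
answers. Its success probability is therefore $o(1)$.

The vector $a_j$ is uniform and independent of $(Z,W)$. By Parseval's
identity,
\begin{align*}
\E\,\big(\E[(-1)^{a_j\cdot Z}\,|\,W,a_j]\big)^2
&=\E\sum_z\prob(z|W)^2\\
&\le\E\max_z\prob(z|W)=o(1).
\end{align*}
Thus any estimate of $a_j\cdot Z$ from $W$ and the code errs with
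probability at least $1/2-o(1)$.

Finally, condition on $b=1$. By Fact~\ref{f:cell}, replacing every cell
by the one with $u=0$ changes the law of the output by
$O(N^2\cdot N^{-5/2})=o(1)$, for every value of $Z$. After this
replacement, the whole received word can be generated from $W$ and the
code. Since $b=1$ has probability $1/2$, a bulk bit is decoded wrongly
with probability at least $1/4-o(1)$. The bulk is a fraction at least
$20/(6S+21)$ of the code, which proves $(iii)$.
\end{proof}

\section{Theoretical Implications}\label{s:impl}

Statement $(c)$ of Proposition~\ref{p:equiv} mentions neither the noise
level nor the degrees. Three consequences follow. $(i)$ Over the deletion
channel, in the worst case over graphs, there is no analogue of the easy
low-noise regime of \cite{LMM}. A near-MAP decoder for degree $2$ at one
rational deletion probability in $(0,1)$ gives one for all degrees and
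all such probabilities. $(ii)$ No better treatment of the loops of the
Tanner graph can change this, since the hard graphs have none. $(iii)$
The hypothesis that no formula inverter exists cannot be weakened,
because its failure supplies the decoder.

Our examples rely on a carefully chosen order of transmission, and the
polynomials in the reductions have large degree. They do not determine
the complexity of decoding a standard random regular code from deletions.
The repetition classes we use also grow with the blocklength. We do not
know whether Proposition~\ref{p:equiv} remains true when each information
bit is sent only a bounded number of times.

\end{document}
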